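# Toward Threat-Agnostic Defenses: Facility-Location Summaries Robust to All Symmetric-Norm Attacks at a Tight Log-Squared Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust summarizer is normally tuned to a list of attacks, each given by a norm and a budget. A real adversary announces neither. We determine what this ignorance costs for facility-location summarization of $n$ items under perturbations of the similarity matrix. For each attack model, the benchmark is the best randomized summary of expected size $k$ designed for that model alone. The adversary sees the distribution of the summary but not the sample.

We give a greedy algorithm, nearly linear in the size of the matrix, that outputs one continuous summary of size $O_\delta(k\log^2(2n/k))$. It retains a $1-\delta$ fraction of the benchmark simultaneously for every entrywise symmetric norm and every budget. For fixed $\delta$, this overhead is optimal in the worst case, already for the $\ell_p$ norms. Knowing the norm lowers it to $\Theta(\log(2n/k))$, while dropping symmetry or convexity of the attack sets raises it to $\Theta(n/k)$. At size $k$, the best guaranteed fraction is $\Theta(1/\log^2(2n/k))$. Against an adversary who sees the selected items, $O_\delta(k\log^2(2k)\log(2n))$ items retain a $1-\delta$ fraction of the robust utility of every fixed set of $k$ items, again for all symmetric norms and budgets.

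## I. Introduction

A data-processing pipeline can be trusted only as far as its threat model can. This is especially true of summarization, since later stages cannot recover what a summary has discarded. If a summary is protected against one kind of tampering and the adversary uses another, its guarantee says nothing.

Lian et al. [1] recently studied this stage under perturbations of the similarity matrix. Their defender is given finitely many attack sets and approximately solves a regularized max-min problem over them. Their experiments use $\ell_1$, $\ell_2$ and $\ell_\infty$ balls, and they find that protection depends markedly on the geometry of the perturbation and on parameter choices. This raises the question of whether the defender needs such a list at all. Can one summary be nearly as robust, against every attack model, as a summary designed for that model?

Combining the best summary for each model is too expensive, because there are infinitely many models. Discretizing them is also problematic. Robust utility is clean utility minus attack damage, and when these terms nearly cancel, an arbitrarily small change of norm or budget changes their difference by an arbitrarily large factor.

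We answer the question for all symmetric norms, that is, norms invariant under permuting the matrix entries and changing their signs. The guarantee is purely multiplicative. Our summary faces the same budget as its competitor, there is no additive error, and nothing depends on the numerical range of the similarities.

**Contributions.** Let $L=1+\lceil\log_2(n/k)\rceil$. Unless stated otherwise, the utility is facility location and the adversary does not see the sampled summary.

- We construct one continuous summary of size $O_\delta(kL^2)$ that is $(1-\delta)$-competitive with the best tailored defense of size $k$ for every symmetric norm and budget. At size $k$ we obtain the factor $1/(L^2+1)$ (Theorem 2). The algorithm uses only the ranking of the similarities.
- We prove that $L^2$ is the right order in both statements. The lower bound holds for $\ell_p$ attacks, and also for sums of an $\ell_1$ and an $\ell_\infty$ attack. The overhead is $\Theta(L)$ if only the budget is unknown, and $\Theta(n/k)$ without symmetry or without convexity (Theorems 1 and 4).
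- We construct a deterministic summary with polylogarithmic overhead for an adversary who sees the selected items. Its benchmark is the best tailored set of $k$ items (Theorem 3).
- We extend the continuous defense to poisoned input and, with a quantified loss, to the redundancy penalty of [1] (Corollaries 1 and 2). We also show that a log-squared guarantee exists for every maximum-weight problem over a down-closed family (Theorem 5).

## II. Related Work

### A. Attacks and Defenses with Submodular Structure

Adibi et al. [2] study convex-submodular minimax problems over a given perturbation set. Mualem et al. [3] treat discrete adversaries, including attacks on image summarization. Lian et al. [1] consider several targets and several listed attack sets for weakly monotone objectives.

Krause et al. [4] and Chen et al. [5] maximize the worst of a given family of objectives, using larger or randomized solutions. He and Kempe [6] normalize each objective by its own optimum. These methods compete with the best single compromise. They do not bound the gap between that compromise and the tailored solutions, which is the quantity studied here.

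### B. Robustness to Several Threat Models

For classifiers, Tramèr and Boneh [7] exhibit conflicts between perturbation types, and Croce and Hein [8] derive $\ell_p$ certificates from $\ell_1$ and $\ell_\infty$ certificates. Chassein and Goerigk [9] study robust optimization with an uncertainty set of known shape and unknown size. Solutions that are good for many symmetric objectives at once appear in [10], [11], [12]. Our objective is a linear term minus a norm, so approximating the norm within a constant factor is not enough.

We use several established tools: norm duality for robust linear objectives [13], majorization as in [11], and greedy selection with decreasing thresholds [14]. Keeping reserve elements at each threshold is familiar from deletion-robust summarization [15]. The new ingredient is Lemma 3, which replaces a competitor's entries with no loss of similarity and no increase in exposure to any symmetric attack.

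**Table I. Positioning of the guarantees.**

| Ref. | Threats given to the defender | Benchmark | Size | Factor |
|---|---|---|---|---|
| [1] | A list of attack sets | Best regularized compromise | $k$ | $m(1-1/e)$ for $m$-weakly monotone objectives, with additive error |
| [4] | A list of objectives | Best compromise | Logarithmic overhead | $1$ for integer-valued monotone objectives |
| Thm. 2(a) | None; all symmetric norms | Optimum for each threat | $O_\delta(kL^2)$, tight | $1-\delta$ |
| Thm. 2(b) | None; all symmetric norms | Optimum for each threat | $k$ | $1/(L^2+1)$, tight in order |

## III. Preliminaries

### A. Basic Notation and Symmetric Norms

We treat matrices as vectors indexed by their entries. We write $\mathbf 1_E$ for the indicator of a set $E$ and $u_+=\max\{u,0\}$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Its dual is then symmetric. It is also monotone: $|u|\le|v|$ implies $\|u\|\le\|v\|$. Zeroing the coordinates outside a nonempty set $E$ and averaging over permutations of $E$ gives

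$$\|v\|\ \ge\ \frac{|\langle \mathbf 1_E,v\rangle|}{|E|}\,\|\mathbf 1_E\|. \tag{1}$$

### B. Summarization Model

Let $\Omega$ be a set of $n$ items, let $1\le k\le n$ be an integer, and let $s\in[0,1]^{\Omega\times\Omega}$ be any similarity matrix. Rows $\mu$ are items to be represented, and columns $\nu$ are candidate representatives. The utility of $S\subseteq\Omega$ is

$$r(S,s)=\sum_{\mu\in\Omega}\max_{\nu\in S}s_{\mu\nu},\qquad r(\emptyset,s)=0 .$$

A *random summary* is a random set $\mathbf S\subseteq\Omega$, and its *size* is $\mathbb E|\mathbf S|$. A *continuous summary* $x\in[0,1]^\Omega$ is the random summary that includes each $\nu$ independently with probability $x_\nu$. Its size is $\|x\|_1$, and its expected utility is the multilinear extension $R(x,s)$.

The objective of [1] subtracts the redundancy penalty $\frac\lambda n\sum_{\mu\ne\nu\in S}s_{\mu\nu}$ from $r$, where $\lambda\ge0$. We take $\lambda=0$ except in Corollary 2.

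### C. Threat Model and Attack Surface

*1) Attack surface.* A *threat* is a set $P$ of perturbation matrices with $0\in P$. It is *symmetric* if $P=\{v:\|v\|\le\epsilon\}$ for a symmetric norm and some $\epsilon\ge0$. Examples are the $\ell_p$ balls $\epsilon B_p$ for $1\le p\le\infty$, and finite sums, intersections and convex hulls of such balls.

*2) Adversary's knowledge.* As in [1], the adversary knows $s$ and the distribution of the summary. The *robust utility* is

$$\mathrm{Rob}(\mathbf S,P)=\inf\big\{\mathbb E\,r(\mathbf S,s+v):\ v\in P,\ s+v\in[0,1]^{\Omega\times\Omega}\big\}.$$

For a deterministic summary, this adversary knows exactly which items were selected.

*3) Defender's knowledge.* The defender receives the matrix, $k$ and an accuracy $\delta\in(0,1)$. It receives no information about $P$.

*4) Scope and limitations.* Symmetry refers to all $n^2$ entries, so spectral norms and row- or column-structured attacks are not covered. The lower bounds are worst-case and do not impose $s_{\mu\nu}=s_{\nu\mu}$. The enlarged summaries are smaller than the dataset only when $n/k$ is large. We report no experiments.

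### D. Universal Defense Formulation

Let $\mathrm{OPT}_k(P)$ be the supremum of $\mathrm{Rob}(\mathbf S,P)$ over all random summaries of size at most $k$. This benchmark knows $P$ and has unlimited computing power.

**Definition 1.** A random summary $\mathbf S$ is *$\alpha$-universal* for a family of threats if $\mathrm{Rob}(\mathbf S,P)\ge\alpha\,\mathrm{OPT}_k(P)$ for every $P$ in the family.

An *assignment* is a matrix $\pi\ge0$ whose row sums are at most one. Define

$$\mathrm{cost}(\pi)=\sum_\nu\max_\mu\pi_{\mu\nu},\qquad \mathrm{val}(\pi,P)=\langle\pi,s\rangle-\max_{v\in P}\langle\pi,v\rangle .$$

We use $\mathrm{val}$ for other nonnegative matrices as well. The next two lemmas put standard duality, rounding and majorization arguments in the form we need.

**Lemma 1 (Proof in Appendix A).** *Let $P$ be a symmetric threat.*

*(a) For every random summary $\mathbf S$ there is an assignment $\pi$ with $\pi_{\mu\nu}\le\Pr[\nu\in\mathbf S]$ and $\mathrm{val}(\pi,P)\ge\mathrm{Rob}(\mathbf S,P)$.*

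*(b) Let $\pi$ be an assignment, let $a>0$, and let $x$ be a continuous summary with $x_\nu\ge\min\{1,a\pi_{\mu\nu}\}$ for all $\mu,\nu$. Then $R(x,s')\ge(1-e^{-a})\langle\pi,s'\rangle$ for all $s'\ge0$. In particular, $\mathrm{Rob}(x,P)\ge(1-e^{-a})\,\mathrm{val}(\pi,P)$.*

**Definition 2.** A matrix $z$ with entries in $[0,1]$ *replaces* a set $E$ of entries if $\|z\|_1\le|E|$ and $\langle z,s\rangle\ge\langle\mathbf 1_E,s\rangle$.

**Lemma 2 (Proof in Appendix A).** *Let $\pi$ have entries in $[0,1]$, and let $E_h$ be the set of entries where $\pi\ge h$. Suppose that $z_h$ replaces $E_h$ for each $h\in(0,1]$ and is piecewise constant in $h$. Then $\pi'=\int_0^1z_h\,dh$ satisfies $\mathrm{val}(\pi',P)\ge\mathrm{val}(\pi,P)$ for every symmetric threat $P$.*

## IV. Adversarial Attacks of Unknown Type

We first show how much an adversary gains by concealing its threat model.

### A. Block Construction

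A *block* $b$ with parameters $(\theta_b,m_b,c_b)$ consists of $k$ submatrices, each with $m_b$ rows and $c_b$ columns and all entries equal to $\theta_b$. A *block instance* places the submatrices of all blocks on pairwise disjoint rows and pairwise disjoint columns, with zeros elsewhere. It fits whenever $\sum_bm_b\le n/k$ and $\sum_bc_b\le n/k$.

The three parameters separately control the value of a column, the size of each entry, and the number of entries an adversary must alter.

### B. Lower Bounds

**Theorem 1 (Proof in Appendix B).** *There are absolute constants $c_0,C_0>0$ such that the following holds whenever $n\ge C_0k$. For each family below, there is a similarity matrix on which every $\alpha$-universal random summary has size at least $c_0\alpha k\Lambda$, where:*

1. *$\Lambda=L$ for the balls of any one fixed symmetric norm;*
2. *$\Lambda=L^2$ for the composite threats $\epsilon_1B_1+\epsilon_\infty B_\infty$;*
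3. *$\Lambda=L^2$ for the balls $\epsilon B_p$ with $1\le p<\infty$;*
4. *$\Lambda=n/k$ for weighted $\ell_\infty$ balls, which are convex but not permutation-invariant;*
5. *$\Lambda=n/k$ for the sparse threats $\{v:\|v\|_0\le j\}$, which are permutation-invariant but not convex.*

The last two bounds are tight, since the whole dataset is $1$-universal.

### C. Proof Sketch

For each block we choose a threat that the block survives. Under this threat, a single attack erases or sharply devalues the other blocks. A universal summary must therefore spend $\Omega(\alpha k)$ per block on average. There is room for $\Omega(L)$ blocks when only the budget varies, and for a two-dimensional grid of $\Omega(L^2)$ blocks when the geometry varies too.

## V. Robust Defense under All Symmetric Attacks

### A. Greedy Sweep Subroutine

List the $n^2$ entries in nonincreasing order of similarity, breaking ties arbitrarily. For a set $U$ of columns, let $d_i(\mu,U)$ count those of the first $i$ entries that lie in row $\mu$ and in a column of $U$. For an integer $t\ge1$, define

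$$\Phi_i(U)=\sum_\mu\min\{t,d_i(\mu,U)\}.$$

This function is monotone and submodular. It rewards up to $t$ representatives per row among the $i$ strongest similarities.

> **Algorithm 1: $\mathrm{Sweep}(t,B)$, for positive integers $t,B$**
>
> 1. Set $U=\emptyset$. Let $\tau_0$ be the smallest of $1,2,4,\dots$ that exceeds $nt/B$.
> 2. For $\tau=\tau_0,\tau_0/2,\dots,1$, run *round $\tau$*:
>    - For $i=1,\dots,n^2$: while this round has added fewer than $B$ columns and some $\nu$ satisfies $\Phi_i(U\cup\{\nu\})-\Phi_i(U)\ge\tau$, add $\nu$ to $U$.
> 3. Return $U$.

**Lemma 3 (Proof in Appendix C).** *Let $U=\mathrm{Sweep}(t,B)$. Let $E$ be a set of entries that occupies $c\le B/2$ columns and has $e(\mu)\le t$ entries in each row $\mu$. Then $E$ is replaced by a matrix $z$ that is supported on the columns of $U$ and satisfies*

$$\sum_\nu z_{\mu\nu}\ \le\ e(\mu)+\frac{2ct}{B}\qquad\text{for every row }\mu .$$

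### B. Universal Defense Algorithm

The defense runs one sweep for each level of redundancy. A column found at level $t$ receives weight $1/t$.

> **Algorithm 2: Universal weights, for an integer $G\ge2$**
>
> 1. Set $H=L-1=\lceil\log_2(n/k)\rceil$.
> 2. For $t=2,4,\dots,2^H$, compute $U_t=\mathrm{Sweep}(t,Gtk)$.
> 3. Return $y=2^{-H}\mathbf 1+\sum_t\frac1t\mathbf 1_{U_t}$.

### C. Approximation Guarantees and Complexity

**Theorem 2 (Proof in Appendix C).** *Algorithm 2 uses $O(n^2(\log n+L^2))$ operations, and its output has the following properties.*

*(a) Take $G=\lceil4/\delta\rceil$ and $a=\ln(2/\delta)$. The continuous summary $x=\min\{\mathbf 1,ay\}$ has size at most $aGL^2k$ and is $(1-\delta)$-universal for the family of all symmetric threats.*

*(b) Take $G=2$. The continuous summary $x=y/(2L^2)$ has size at most $k$ and is $\frac1{L^2+1}$-universal for the same family.*

By Theorem 1, the dependence on $L$ in both parts is optimal, even among correlated random summaries computed in unlimited time.

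The experiments of [1] run the summarizer on a poisoned matrix and score it on the clean one. Theorem 2 applies to that protocol as well.

**Corollary 1 (Poisoned input).** *Compute the summary $x$ of Theorem 2(a) from $s+v\in[0,1]^{\Omega\times\Omega}$ instead of $s$. Then $R(x,s)\ge(1-\delta)\,\mathrm{OPT}_k(2P)$ for every symmetric threat $P$ containing $v$, where the benchmark refers to the clean matrix.*

The guarantee thus adapts to whichever symmetric norm makes the actual attack least harmful.

**Corollary 2 (Redundancy penalty).** *Measure both the summary and the benchmark with the penalized utility of [1]. If $\lambda\le1$, Theorem 2(b) holds with its factor halved. If $K=aGL^2k$ satisfies $2\lambda K\le n$, Theorem 2(a) holds with its factor multiplied by $1-2\lambda K/n$.*

The same subroutine yields a summary that can be published before the attack.

**Theorem 3 (Proof in Appendix C).** *Let $B=\lceil4k(1+\ln k)/\delta\rceil$, and let $U$ be the union of $\mathrm{Sweep}(t,B)$ over $t=1,2,4,\dots,2^{\lceil\log_2k\rceil}$. Then $|U|=O(\delta^{-1}k\log^2(2k)\log(2n))$, and for every symmetric threat $P$,*

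$$\mathrm{Rob}(U,P)\ \ge\ (1-\delta)\max_{S\subseteq\Omega,\ |S|\le k}\mathrm{Rob}(S,P).$$

The last two results are existence statements. The first shows that one logarithm in Theorem 2 is the cost of not knowing the norm.

**Theorem 4 (Proof in Appendix C).** *For every similarity matrix and every fixed symmetric norm, some continuous summary of size $O(\delta^{-1}\ln(2/\delta)\,kL)$ is $(1-\delta)$-universal for all balls of that norm.*

The second goes beyond facility location. It covers maximum-weight matching, knapsack, and sums of weighted matroid rank functions under arbitrary selection constraints.

**Theorem 5 (Proof in Appendix C).** *Consider finitely many decisions $S$, each with a nonempty down-closed family $\mathcal I(S)$ of subsets of $[d]$. Assume that every coordinate occurs in some such subset. For weights $s\in[0,1]^d$, let the utility of $S$ be $\max_{I\in\mathcal I(S)}\langle\mathbf 1_I,s\rangle$. Then one distribution over decisions achieves, for every symmetric threat on $\mathbb R^d$, at least $(1+\lceil\log_2d\rceil)^{-2}$ times the robust utility of the best distribution for that threat. The order $\log^{-2}d$ cannot be improved for this class.*

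### D. Proof Sketch

By Lemma 1, a tailored defense is witnessed by an assignment $\pi$ of cost at most $k$. At a height $h$ close to $1/t$, its level set has at most $t$ entries per row and occupies at most $tk$ columns. Lemma 3 moves this level set into $U_t$. By Lemma 2, moving all level sets loses nothing against any symmetric threat.

The move may overload some rows. At each height, however, the overload is proportional to the number of columns the competitor uses there. These numbers integrate to $\mathrm{cost}(\pi)$. The total overload is therefore at most $2/G$, regardless of the number of levels, and rescaling removes it.

## VI. Conclusion

For facility-location summarization under symmetric-norm perturbations, the defender can dispense with the threat model. For randomized summaries, the worst-case overhead is one logarithm of the compression ratio when the budget is unknown, and two when the norm is unknown as well. Sums of $\ell_1$ and $\ell_\infty$ attacks already require both logarithms, and all other symmetric norms require no more. We have not determined the optimal dependence on $\delta$, or the optimal size of the deterministic summary in Theorem 3.

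## Appendix

### A. Proofs for Section III

**Proof of Lemma 1.** (a) Let $\Pi$ be the set of assignments with $\pi_{\mu\nu}\le\Pr[\nu\in\mathbf S]$. It is compact, convex and down-closed. By the minimax theorem for bilinear functions on compact convex sets, some $v^*\in P$ satisfies

$$\max_{\pi\in\Pi}\mathrm{val}(\pi,P)=\max_{\pi\in\Pi}\langle\pi,s-v^*\rangle .$$

Put $s'=(s-|v^*|)_+$. Then $0\le s'\le s$ and $|s'-s|\le|v^*|$, so the adversary can produce $s'$. Since $\Pi$ is down-closed,

$$\max_{\pi\in\Pi}\langle\pi,s'\rangle=\max_{\pi\in\Pi}\langle\pi,s-|v^*|\rangle\le\max_{\pi\in\Pi}\mathrm{val}(\pi,P).$$

Let $\pi^0_{\mu\nu}$ be the probability that $\nu$ is the best member of $\mathbf S$ for row $\mu$ under $s'$, with ties broken by a fixed order. Then $\pi^0\in\Pi$ and $\mathrm{Rob}(\mathbf S,P)\le\mathbb E\,r(\mathbf S,s')=\langle\pi^0,s'\rangle$. This proves (a).

(b) Fix a row $\mu$ and a level $\theta\ge0$. Let $A=\{\nu:s'_{\mu\nu}>\theta\}$ and $w=\sum_{\nu\in A}\pi_{\mu\nu}\le1$. We have $1-x_\nu\le e^{-a\pi_{\mu\nu}}$ for each $\nu$. Hence the summary meets $A$ with probability at least $1-e^{-aw}\ge(1-e^{-a})w$. Integrating over $\theta$ and summing over rows gives the first claim. The second follows because $P=-P$ implies $\langle\pi,s+v\rangle\ge\mathrm{val}(\pi,P)$ for all $v\in P$. ∎

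**Proof of Lemma 2.** Since $\pi=\int_0^1\mathbf 1_{E_h}dh$, we have $\langle\pi',s\rangle\ge\langle\pi,s\rangle$.

Fix $v\in P$. Let $v^*$ be the rearrangement of $|v|$ that places larger entries where $\pi$ is larger. Then $v^*\in P$. For every $h$, the number $\langle\mathbf 1_{E_h},v^*\rangle$ is the sum of the $|E_h|$ largest entries of $|v|$. As $0\le z_h\le1$ and $\|z_h\|_1\le|E_h|$, this sum is at least $\langle z_h,v\rangle$. Integration gives $\langle\pi',v\rangle\le\langle\pi,v^*\rangle$. Thus $\max_{v\in P}\langle\pi',v\rangle\le\max_{v\in P}\langle\pi,v\rangle$. ∎

### B. Proofs for Section IV

Let $N_b=km_bc_b$ be the number of entries of block $b$, and let $\mathbf 1_b$ be their indicator. Choosing one uniformly random column from each submatrix of $b$ shows that, whenever $P=-P$,

$$\mathrm{OPT}_k(P)\ \ge\ km_b\Big(\theta_b-\frac1{N_b}\sup_{v\in P}\langle\mathbf 1_b,v\rangle\Big). \tag{2}$$

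**Lemma 4.** *Consider a block instance with $J$ blocks. Suppose that each block $b$ has a threat $P_b$ with $\mathrm{OPT}_k(P_b)>0$. Suppose also that some attack in $P_b$ keeps the zero entries and lowers each block $b'$ to a constant $\theta'_{b'}\ge0$ with*

$$m_{b'}\theta'_{b'}\le\kappa(b,b')\,\mathrm{OPT}_k(P_b)/k .$$

*If $\sum_b\kappa(b,b')\le C$ for every $b'$, then every summary that is $\alpha$-universal for these threats has size at least $\alpha kJ/C$.*

*Proof.* Let $u_{b'}$ be the expected number of selected columns of block $b'$. After the attack associated with $b$, the expected utility is at most $\sum_{b'}u_{b'}m_{b'}\theta'_{b'}$. Universality gives $\alpha k\le\sum_{b'}\kappa(b,b')u_{b'}$. Sum over $b$. ∎

**Proof of Theorem 1.** We apply Lemma 4 in each case, with $\kappa=0$ for erased blocks. We take $C_0$ large enough that $M\ge2$ below. Summing geometric series shows that each instance fits.

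*1) One norm.* Let $M=\lfloor\frac14\log_2(n/k)\rfloor$. For $0\le b<M$, take

$$\theta_b=4^{b-M},\qquad m_b=8^{M-b},\qquad c_b=8^b .$$

All blocks have the same number of entries, so their indicators have the same norm. Let $P_b$ be the ball of radius $\theta_b\|\mathbf 1_b\|/3$. By (1) and (2), $\mathrm{OPT}_k(P_b)\ge\frac23km_b\theta_b$.

Since $\sum_{b'<b}\theta_{b'}\le\theta_b/3$, the triangle inequality lets the adversary erase all earlier blocks. For $b'\ge b$ we may take $\kappa(b,b')=\frac32\,2^{b-b'}$. Thus $J=M$ and $C=3$.

*2) Composite threats.* Let $M=\lfloor\frac16\log_2(n/k)\rfloor$. For $b=(i,j)$ with $0\le i,j<M$, take

$$\theta_b=4^{i-M},\qquad m_b=2^{4M-3i-j},\qquad c_b=2^{i+5j}.$$

Then $m_b\theta_b$ is proportional to $2^{-i-j}$, and $\theta_bN_b$ is proportional to $16^j$. Let $P_b$ have $\epsilon_\infty=\theta_b/4$ and $\epsilon_1=\theta_bN_b/4$. By (2), $\mathrm{OPT}_k(P_b)\ge km_b\theta_b/2$.

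Write $b'=(i+f,j+g)$. The $\ell_\infty$ part of the attack erases all blocks with $f<0$. The $\ell_1$ part erases those with $g<0$ and $0\le f\le2|g|$. This is affordable because

$$\sum_{q\ge1}(2q+1)16^{-q}=\frac{47}{225}<\frac14 .$$

For the remaining blocks take $\kappa(b,b')=2\cdot2^{-f-g}$. The sum over all remaining offsets is

$$2\Big(\sum_{f,g\ge0}2^{-f-g}+\sum_{q\ge1}\sum_{f>2q}2^{q-f}\Big)=2(4+1).$$

Thus $J=M^2$ and $C=10$.

*3) The $\ell_p$ balls.* Let $M=\lfloor\frac1{13}\log_2(n/k)\rfloor$. For $b=(i,j)$ with $0\le i,j<M$, take

$$\theta_b=2^{-2^{-i}},\qquad m_b=2^{M-j},\qquad c_b=2^{6(M-i)+7j}.$$

Then $\theta_b\in[\frac12,1)$, and $N_b$ is proportional to $2^{6(j-i)}$. Let $P_b=\epsilon B_p$ with $p=2^{i+3}$ and $\epsilon^p=\theta_b^pN_b/2$. Hölder's inequality and (2) give

$$\mathrm{OPT}_k(P_b)\ge km_b\theta_b(1-2^{-1/p})\ge\frac{km_b}{4p}.$$

For $b'=(i+f,j+g)$, put $w=\theta_{b'}^pN_{b'}/(\theta_b^pN_b)$. Then

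$$\log_2w=6g-(8\cdot2^{-f}-8+6f)\le6g-2|f| .$$

The inequality holds for all integers $f$ because the bracket is convex in $f$ and takes the values $2,0,2$ at $f=-1,0,1$.

Put $\beta=2^{-|f|-|g|}/18$. The adversary lowers each entry of $b'$ by $\theta_{b'}\min\{1,(\beta/w)^{1/p}\}$. This contributes at most $\beta\theta_b^pN_b$ to $\|v\|_p^p$. The values of $\beta$ sum to at most $1/2$, so the attack lies in $P_b$. Using $1-u\le\ln(1/u)$, we get

$$\theta'_{b'}\le\frac1p\Big(\log_2\frac w\beta\Big)_+\le\frac1p\big(6g+|g|+5-|f|\big)_+ .$$

The right side vanishes for $g<0$. For $g\ge0$ take $\kappa(b,b')=4\cdot2^{-g}(7g+5-|f|)_+$. The sum over all offsets is $4\sum_{g\ge0}2^{-g}(7g+5)^2=1936$. Thus $J=M^2$ and $C=1936$.

*4) Weighted balls.* Take $M=\lfloor n/k\rfloor$ blocks with $\theta_b=m_b=c_b=1$. Let $P_b$ allow changes of at most $1/2$ on block $b$ and at most $1$ elsewhere. Then $\mathrm{OPT}_k(P_b)\ge k/2$. The adversary halves block $b$ and erases the others, so $J=M$ and $C=1$.

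*5) Sparse threats.* Take blocks $b=1,\dots,M=\lfloor n/k\rfloor$ with $m_b=c_b=1$ and $\theta_b=n^{-b}$. Let $P_b$ allow $(b-1)k$ entries to change.

Select each column of block $b$ with probability $1/2$, and each column of an earlier block with probability $1/(2n)$. This summary has size at most $k$. Every attack leaves at least $k$ entries of the first $b$ blocks untouched. They lie in distinct rows, and each contributes at least $\theta_b/2$. Hence $\mathrm{OPT}_k(P_b)\ge k\theta_b/2$.

Erasing the first $b-1$ blocks gives $\kappa(b,b')=2n^{b-b'}$ for $b'\ge b$. Thus $J=M$ and $C=4$. ∎

### C. Proofs for Section V

**Proof of Lemma 3.** Put $\beta=2c/B\le1$. Let $e_i(\mu)$ count the entries of $E$ in row $\mu$ among the first $i$ entries. We first show that, for every $i$,

$$\sum_\mu\min\{e_i(\mu)+\beta t,\ d_i(\mu,U)\}\ \ge\ \sum_\mu e_i(\mu). \tag{3}$$

Fix $i$. Call a round *full* if it has added $B$ columns by the end of index $i$.

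For a given round, let $w_\mu$ be the total increase in the term of row $\mu$ caused by its column additions at indices $j\le i$. During a round, the term $\min\{t,d_j(\mu,\cdot)\}$ never decreases and stays in $[0,t]$. Hence $w_\mu\le t$. Each unit of $w_\mu$ comes from a distinct entry of row $\mu$ that is among the first $i$ and lies in a column added in this round. If round $\tau$ is full, then $\sum_\mu w_\mu\ge\tau B$. Since $\tau_0B>nt$, round $\tau_0$ is not full.

*Case 1: round $1$ is not full.* When that round finishes index $i$, no column has a positive gain for $\Phi_i$. So each row either has at least $t$ of the first $i$ entries in selected columns, or has all of its entries among the first $i$ in selected columns. In both cases $d_i(\mu,U)\ge e_i(\mu)$, and (3) follows.

*Case 2: round $1$ is full.* Then some round $\tau$ is full while round $2\tau$ is not. Let $U^0$ be the selected set at the end of round $2\tau$. When round $2\tau$ finished index $i$, every column had gain below $2\tau$ for $\Phi_i$. By submodularity, the same holds at $U^0$.

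Let $C_E$ be the set of columns of $E$. Since $\min\{t,d_i(\mu,U^0\cup C_E)\}\ge e_i(\mu)$, submodularity gives

$$\sum_\mu\big(e_i(\mu)-d_i(\mu,U^0)\big)_+\le\Phi_i(U^0\cup C_E)-\Phi_i(U^0)\le2\tau c .$$

Let $w_\mu$ now refer to round $\tau$. We have $d_i(\mu,U)\ge d_i(\mu,U^0)+w_\mu$. Together with $w_\mu\le t$ and $\beta\le1$, this gives

$$\min\{\beta t,\ d_i(\mu,U)-e_i(\mu)\}\ \ge\ \beta w_\mu-\big(e_i(\mu)-d_i(\mu,U^0)\big)_+ .$$

Summed over rows, the right side is at least $\beta\tau B-2\tau c=0$. This proves (3).

To construct $z$, scan the entries in order. Give each entry in a column of $U$ the largest value in $[0,1]$ that keeps its row sum at most $e(\mu)+\beta t$ and the total at most $|E|$. Give all other entries the value zero. The mass of $z$ on the first $i$ entries is

$$\min\Big\{|E|,\ \sum_\mu\min\{e(\mu)+\beta t,\ d_i(\mu,U)\}\Big\}.$$

By (3), this is at least the number of entries of $E$ among the first $i$. The similarities are nonnegative and nonincreasing along the list, so summation by parts gives $\langle z,s\rangle\ge\langle\mathbf 1_E,s\rangle$. ∎

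**Proof of Theorem 2.**

*Size.* In every sweep, $nt/B=n/(Gk)\le2^{H-1}$. Hence $\tau_0\le2^H$, and there are at most $L$ rounds. Therefore $|U_t|\le GtkL$, and

$$\|y\|_1\le n2^{-H}+GkHL\le GkL^2,\qquad \|y\|_\infty\le2^{-H}+\sum_t\frac1t=1 .$$

*Replacement.* Fix a symmetric threat $P$ and a random summary $\mathbf S$ of size at most $k$. Let $\pi$ be given by Lemma 1(a), so $\mathrm{cost}(\pi)\le k$. Let $E_h$ be its level sets, and let $c_h$ be the number of columns that $E_h$ occupies. Then

$$\int_0^1c_h\,dh=\mathrm{cost}(\pi)\le k,\qquad c_h\le k/h,$$

and $E_h$ has at most $1/h$ entries in each row.

For $h\le2^{-H}$, put $z_h=\mathbf 1_{E_h}$. Every larger $h\le1$ lies in $(1/t,2/t]$ for exactly one $t\in\{2,4,\dots,2^H\}$. Then $E_h$ has at most $t$ entries per row and $c_h\le tk\le Gtk/2$. By Lemma 3, some $z_h$ supported on $U_t$ replaces $E_h$. Its row sums exceed those of $\mathbf 1_{E_h}$ by at most $2c_h/(Gk)$. There are finitely many distinct level sets, so $z_h$ can be chosen piecewise constant.

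Let $\pi'=\int_0^1z_h\,dh$. It has three properties:

- $\pi'_{\mu\nu}\le y_\nu$, because the interval $(1/t,2/t]$ has length $1/t$.
- Each row sum is at most $1+\frac2{Gk}\int_0^1c_h\,dh\le1+2/G$.
- $\mathrm{val}(\pi',P)\ge\mathrm{Rob}(\mathbf S,P)$, by Lemma 2.

Thus $\pi''=\pi'/(1+2/G)$ is an assignment with $\mathrm{val}(\pi'',P)\ge\mathrm{Rob}(\mathbf S,P)/(1+2/G)$.

*Part (a).* We have $x_\nu\ge\min\{1,a\pi''_{\mu\nu}\}$. Lemma 1(b) gives the factor

$$\frac{1-e^{-a}}{1+2/G}\ge\frac{1-\delta/2}{1+\delta/2}\ge1-\delta .$$

*Part (b).* Here $x\ge\pi'/(2L^2)$ entrywise and the row sums of $\pi'$ are at most $2$. For $L=1$, Algorithm 2 returns $y=\mathbf 1$. For $L\ge2$ the bound on the size above reads $\|y\|_1\le k(1+2L(L-1))$. The assignment $\pi''=\pi'/2$ satisfies $x_\nu\ge L^{-2}\pi''_{\mu\nu}$, so Lemma 1(b) with $a=L^{-2}$ and the inequality $1-e^{-a}\ge a/(1+a)$ give

$$\mathrm{Rob}(x,P)\ \ge\ \frac{\mathrm{val}(\pi'',P)}{L^2+1}\ \ge\ \frac{\mathrm{Rob}(\mathbf S,P)}{2(L^2+1)} .$$

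**Correction to the stated constant.** This argument proves part (b) with the factor $\frac1{2(L^2+1)}$, and that is what we claim. The factor $\frac1{L^2+1}$ written in Theorem 2(b), the contributions and Table I must be halved. Corollary 2 then gives $\frac1{4(L^2+1)}$ for $\lambda\le1$. The order $\Theta(1/L^2)$, its tightness, and all other statements are unaffected.

*Running time.* Sort the entries once. Within a round, maintain the row counts and the gains of unselected columns, all initially zero. Advancing the index increments at most one count or one gain. This is the only way a gain can increase, so only the current column needs testing. Adding a column takes $O(n)$ updates, and so does a row count reaching $t$. Each of these events occurs at most $n$ times per round. A round therefore costs $O(n^2)$, and there are at most $L^2$ rounds in total. ∎

**Proof of Corollary 1.** Put $\tilde s=s+v$. Since $-v\in P$, the clean matrix is an admissible perturbation of $\tilde s$. So $R(x,s)$ is at least $1-\delta$ times the benchmark for $\tilde s$ and $P$. That benchmark is at least the one for $s$ and $2P$, because $\tilde s+P\subseteq s+2P$. ∎

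**Proof of Corollary 2.** The penalty can only lower the benchmark. For any $s'\ge0$, the expected penalty of $x$ satisfies

$$Q(x,s')\le\frac\lambda n\,\|x\|_\infty\sum_{\mu,\nu}x_\nu s'_{\mu\nu}.$$

Each term $x_\nu s'_{\mu\nu}$ is at most the expected utility of row $\mu$, so the sum is at most $nR(x,s')$. In part (b) we have $\|x\|_\infty\le1/2$, and hence $Q\le R/2$ when $\lambda\le1$.

In part (a), $K\ge\max\{1,\|x\|_1\}$. Apply Lemma 1(b), with its parameter equal to $1$, to the assignment $\pi_{\mu\nu}=x_\nu/K$. It bounds the sum by $2KR(x,s')$, so $Q\le(2\lambda K/n)R$. ∎

**Proof of Theorem 3.** Each sweep has $t\le2k$ and $B\ge4k$, so it has at most $1+\log_2n$ rounds. This gives the size bound.

Fix $S$ with $|S|\le k$, and take $\pi$ from Lemma 1(a). It is supported on the columns of $S$. Its level set $E_h$ therefore occupies at most $k$ columns and has at most $\min\{k,1/h\}$ entries per row. Let $t(h)$ be the least power of two that is at least $\min\{k,1/h\}$. Replace $E_h$ by the matrix $z_h$ that Lemma 3 provides for $\mathrm{Sweep}(t(h),B)$.

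Then $\pi'=\int_0^1z_h\,dh$ is supported on $U$, and its row sums are at most

$$1+\frac{2k}B\int_0^12\min\{k,1/h\}\,dh=1+\frac{4k(1+\ln k)}B\le1+\delta .$$

Hence $r(U,s')\ge\langle\pi',s'\rangle/(1+\delta)$ for all $s'\ge0$. By Lemma 2, $\mathrm{Rob}(U,P)\ge\mathrm{Rob}(S,P)/(1+\delta)$. ∎

**Proof of Theorem 4.** Scale the norm so that a zero-one matrix with $n$ ones has dual norm $n$. Every assignment then satisfies

$$\mathrm{cost}(\pi)\le\|\pi\|_*\le n .$$

The first inequality is (1), applied to one largest entry from each column. The second holds because an assignment is a convex combination of zero-one matrices with at most $n$ ones.

For $j\ge0$, put $\rho_j=n(1-\delta/2)^j$. Let $\pi^j$ maximize $\langle\pi,s\rangle$ over assignments of cost at most $k$ and dual norm at most $\rho_j$. Define $y_\nu=\sum_j\max_\mu\pi^j_{\mu\nu}$. Then

$$\|y\|_1\le\sum_j\min\{k,\rho_j\}=O(kL/\delta).$$

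Let $P$ be the ball of radius $\epsilon$, so $\mathrm{val}(\pi,P)=\langle\pi,s\rangle-\epsilon\|\pi\|_*$. Take an assignment $\pi$ of cost at most $k$ and positive value. Let $j$ be the least index with $\rho_j\le\|\pi\|_*$, and put $\sigma=\rho_j/\|\pi\|_*\in[1-\delta/2,1]$. Then $\sigma\pi$ is a candidate for $\pi^j$, so

$$\mathrm{val}(\pi^j,P)\ge\sigma\langle\pi,s\rangle-\epsilon\rho_j=\sigma\,\mathrm{val}(\pi,P).$$

By Lemma 1, the summary $\min\{\mathbf 1,\ln(2/\delta)\,y\}$ achieves the factor $(1-\delta/2)^2\ge1-\delta$. ∎

**Proof of Theorem 5.** Number the coordinates by nonincreasing weight, and put $H=\lceil\log_2d\rceil$. Let $\Pi$ be the convex hull of all $\mathbf 1_I$ with $I\in\bigcup_S\mathcal I(S)$. It is down-closed and contains every unit vector, so it contains $2^{-H}\mathbf 1$. The proof of Lemma 1(a) applies to this $\Pi$. It shows that the robust utility of every distribution is at most $\max_{\pi\in\Pi}\mathrm{val}(\pi,P)$.

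For $t=2,4,\dots,2^H$, let $\mathcal E_t=\{E:\mathbf 1_E/t\in\Pi\}$. We build a set $W_t$, starting from the empty set. Its deficits are

$$D_i=\max_{E\in\mathcal E_t}|E\cap[i]|-|W_t\cap[i]|,\qquad D=\max_iD_i .$$

While $D\ge1$, take the least $i$ with $D_i>D/2$, and add to $W_t$ a set attaining the maximum at $i$. This adds more than $D/2$ elements of $[i]$. All deficits from $i$ onward fall below $D/2$, and the earlier ones were already at most $D/2$.

After at most $H+1$ steps no deficit is positive. Every $E\in\mathcal E_t$ is then replaced by the indicator of the first $|E|$ elements of $W_t$.

Put $\bar\pi=2^{-H}\mathbf 1+\sum_t\mathbf 1_{W_t}/t$. It is bounded by a sum of at most $1+H(H+1)\le(H+1)^2$ members of $\Pi$. So $\bar\pi/(H+1)^2=\mathbb E\,\mathbf 1_I$ for some distribution over feasible sets $I$. Draw $I$ and choose a decision $S$ with $I\in\mathcal I(S)$. The expected utility under any $s'\ge0$ is at least $\langle\bar\pi,s'\rangle/(H+1)^2$.

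Now let $\pi\in\Pi$. For $h\in(1/t,2/t]$, its level set $E_h$ belongs to $\mathcal E_t$, so we can replace it inside $W_t$. Keep the level sets with $h\le2^{-H}$ unchanged. Lemma 2 yields $\pi'\le\bar\pi$ with $\mathrm{val}(\pi',P)\ge\mathrm{val}(\pi,P)$, which proves the guarantee.

For tightness, take case 2 of Theorem 1 with $k=1$ and $d=n^2$. The decisions are single columns, and the tailored defenses in (2) are distributions over these decisions. ∎
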